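# Online Allocation with Non-Monotone Submodular Regularizers: Beyond 1/e in Random Order with Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers allow an online decision maker to value the joint effect of its actions, and many natural regularizers are not monotone. We study requests that arrive in uniformly random order and must be irrevocably accepted or rejected. The regularized objective is an arbitrary non-negative submodular function. There are $m$ resources, each with budget $B$, and a request uses at most one unit of each.

For $B\ge C\varepsilon^{-2}\ln(2m/\varepsilon)$, with $C$ an absolute constant, we give a $(0.3756-\varepsilon)$-competitive algorithm. In particular, the non-monotone submodular $k$-secretary problem admits ratio $3/8>1/e$ for all sufficiently large $k$. To our knowledge, this is the first guarantee above $1/e$ for that problem. If the budgets also cover half of the total demand, the ratio rises to $\sqrt2-1-\varepsilon$. Without budgets, plain greedy is $(\sqrt2-1)$-competitive.

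## 1 INTRODUCTION

In advertising and recommendation, a platform serves a stream of requests from limited resources. Its objective usually includes terms, such as reach or diversity, that depend on all decisions together. Balseiro et al. [2021] model such terms by a concave regularizer. Zuo et al. [2023] allow a DR-submodular regularizer of the average action. For monotone functions, i.i.d. inputs and budget $\rho T$ over $T$ rounds, they state an approximation factor of $\rho/e^{\rho}$.

We ask what can be guaranteed when diminishing returns and non-negativity are the only assumptions on the objective. It need not be monotone, smooth, low-dimensional or known in advance. We use the random-order model, in which each request is seen before it is accepted or rejected. This feedback differs from that of Zuo et al., so the two sets of guarantees are not directly comparable.

Without monotonicity, accepting a nearly worthless request can destroy the value of later ones. The standard remedy limits the probability of accepting each request, and it yields $1/e$. Offline algorithms pass this barrier by, for example, computing one solution and using it to guide another. An online algorithm must commit before such a guide is available. We show that it can nevertheless pass the barrier.

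### 1.1 CONTRIBUTIONS

All results concern non-negative submodular objectives in random order.

- **Large budgets.** If $B\ge C\varepsilon^{-2}\ln(2m/\varepsilon)$, we obtain ratio $0.3756-\varepsilon$, however large the total demand is (Theorem 2). This is our main result.
- **Proportional budgets.** If in addition each budget covers a known fraction $\rho\le1/2$ of the demand for its resource, we obtain $\frac{\sqrt{2\rho(1-\rho)}}{1+\sqrt{2\rho(1-\rho)}}-\varepsilon$ (Theorem 1). At $\rho=1/2$ this is $\sqrt2-1-\varepsilon$.
- **No budgets.** Greedy attains $\sqrt2-1$, and so does a rule with $T+1$ non-adaptive value queries (Proposition 1).

We do not prove that these ratios are optimal. The constant $C$ is large, and we claim no improvement for small budgets.

### 1.2 RELATED WORK

**Online allocation.** For linear objectives in random order, large budgets permit ratio $1-\varepsilon$ [Kesselheim et al., 2014]. Agrawal and Devanur [2015] treat concave objectives using dual prices. Our multiplicative price update comes from this literature.

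**Submodular secretary problems.** These were introduced by Bateni et al. [2013] and Gupta et al. [2010]. Kesselheim and Tönnis [2017] study monotone objectives under cardinality and packing constraints.

The closest results are those of Abdi et al. [2026] and Liu et al. [2021]. For non-monotone objectives, the bounds of Abdi et al. include $0.32337$ for every $k$ and $0.3310$ for $k\ge100$. Liu et al. obtain $1/e-\varepsilon$ in the easier streaming and shortlist models.

We borrow two ideas from this line. Requests that are never kept leave no trace in the algorithm's state [Agrawal et al., 2019, Liu et al., 2021]. Also, a request can be subsampled according to its earlier chances of being kept [Liu et al., 2021].

**Offline maximization.** Measured continuous greedy gives $1/e$ over down-closed polytopes [Feldman et al., 2011]. Ene and Nguyen [2016] broke this barrier with $0.372$. Later factors include $0.401$ [Buchbinder and Feldman, 2024] and $2\sqrt3-3$ [Aggarwal and Du, 2026]. Without constraints, Feige et al. [2011] give a non-adaptive $1/3$-approximation and show that polynomially many queries cannot beat $1/2$.

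Our analysis uses the union and intersection inequalities familiar from their local search. We combine them with an integrating factor, in the spirit of the non-oblivious function of Zhang et al. [2022] used by Zuo et al.

## 2 PRELIMINARIES

Write $f(i\mid A)=f(A\cup\{i\})-f(A)$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. A function $f:2^E\to\mathbb R_{\ge0}$ is submodular if $f(i\mid A)\ge f(i\mid A')$ whenever $A\subseteq A'$ and $i\notin A'$.

The following known facts do not require independence.

**Lemma 1** (Buchbinder et al. [2014], Feige et al. [2011]). *Let $f$ be non-negative and submodular, $O\subseteq E$ fixed, and $X\subseteq E$ random.*

*(a) If $\Pr[i\in X]\le p$ for all $i$, then $\mathbb Ef(X\cup O)\ge(1-p)f(O)$.*

*(b) If $\Pr[i\in X]=p$ for all $i\in O$, then $\mathbb Ef(X\cap O)\ge pf(O)$.*

For $u\in(0,1)$, let $s=1-\sqrt{1-u^2}$. On $[s,u]$ define
$$\omega(p)=1-\frac{u^2-p^2}{2p(1-p)}=\frac{(1-s)^2-(1-p)^2}{2p(1-p)}.$$
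Then $\omega(s)=0$, $\omega(u)=1$ and $0\le\omega\le1$. Differentiation gives
$$\omega'(p)=\frac{\omega(p)}{1-p}+\frac{1-\omega(p)}{p}.\tag{1}$$

**Lemma 2.** *Let $f$ be non-negative and submodular. Let $X_t$ contain each element independently with probability $t$, and put $h_i(t)=\mathbb Ef(i\mid X_t\setminus\{i\})$. For $s,u$ as above and every $O\subseteq E$,*
$$f(\emptyset)+\sum_{i\in E}\int_0^s h_i(t)\,dt+\sum_{i\in O}\int_s^u h_i(t)\,dt\ \ge\ (u-s)f(O).$$

All proofs are in the appendices.

## 3 PROBLEM FORMULATION

An adversary fixes a set $E$ of $T$ requests, costs $c_i\in[0,1]^m$, and a non-negative submodular function $f$. Write $c(A)=\sum_{i\in A}c_i$. The benchmark is
$$\mathrm{OPT}=\max\{f(A):c(A)\le B\mathbf 1\}.$$

The algorithm knows $T$, $m$ and $B$. Requests arrive in uniformly random order and reveal their costs. The algorithm may query $f$ on sets of requests that have arrived, and it must decide on each request immediately. Its accepted set $S$ must always be feasible. It is $\alpha$-competitive if $\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}$.

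**Example 1 (Regularized allocation).** Let request $i$ have reward $a_i\ge0$ and action vector $v_i\in[0,1]^d$. For any non-negative DR-submodular $r$ on $[0,1]^d$, the objective
$$f(A)=\sum_{i\in A}a_i+T\,r\Big(\frac1T\sum_{i\in A}v_i\Big)$$
is non-negative and submodular.

**Example 2 (Submodular $k$-secretary).** Take $m=1$, $c_i=1$ and $B=k$.

Whenever budgets are present, we fix $\varepsilon\in(0,1)$, set $\delta=\varepsilon/10$, and assume
$$B\ge C\varepsilon^{-2}\ln(2m/\varepsilon)\tag{2}$$
for a sufficiently large absolute constant $C$.

## 4 THE PRIMAL-DUAL ALGORITHM

Both theorems use one algorithm with different *schedules*. A schedule consists of:

- a horizon $\bar t\le0.9$;
- a non-decreasing weight $w(t)\in(0,1]$;
- a spending rate $\gamma(t)\ge1$ with $\int_0^{\bar t}\gamma\le1$;
- a rule for thinning probabilities $q_i(t)\in[0,1]$.

**Algorithm 1**

1. Reject the first $\mathrm{Bin}(T,\delta)$ requests, and call this sample $R$. Run a deterministic constant-factor algorithm for maximizing $f$ on $R$ under the single knapsack $\sum_i\|c_i\|_\infty\le B$ [Gupta et al., 2010]. Let $Z$ be the maximum of its value, $f(\emptyset)$, and $f(\{i\})$ for $i\in R$.
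2. Draw independent uniform times in $[0,1]$, sort them, and assign them in order to the remaining requests $E'=E\setminus R$.
3. Start with $S=\emptyset$ and prices $\lambda_j=\delta^2Z/m$. Between acceptances, prices follow $\lambda_j'=-\delta B'\gamma(t)\lambda_j$, where $B'=(1-2\delta)B$.
4. Call $i$ *eligible* at time $t$ if $w(t)f(i\mid S)>\langle\lambda,c_i\rangle$, using the state just before $t$. Define its acceptance probability and its *exposure* by
$$y_i(t)=q_i(t)\,\mathbb 1[i\text{ is eligible at }t],\qquad x_i(t)=\int_0^ty_i(\sigma)\,d\sigma .$$
5. If $i$ arrives at time $t\le\bar t$, accept it with probability $y_i(t)$. On acceptance, multiply each $\lambda_j$ by $1+\delta c_{ij}$. Stop if some resource has less than one unit left.

The output is feasible, and $Z\le\mathrm{OPT}$.

Our thinning rules depend only on past exposure, which is computed when $i$ arrives by replaying the history of $S$. Between two acceptances, the eligible times form a final subinterval, found by solving one monotone scalar equation. Hence the algorithm uses polynomially many value queries and scalar computations.

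**Lemma 3.** *There is $K=O(m/\delta^3)$ such that, with probability at least $1-2\delta$, the sample $R$ is* good *in the following sense. In every continuation, the stopping rule never applies and $\|\lambda\|_1\le\delta KZ$ throughout.*

Fix a good $R$. For $i\in E'$, let $S^{-i}_t$ and $\lambda^{-i}(t)$ describe the run with $i$ deleted and all other times and coins unchanged. Inside expectations, $y_i$ and $x_i$ are always evaluated along this run, as are
$$d_i(t)=f(i\mid S_t^{-i}),\qquad \pi_i(t)=\langle\lambda^{-i}(t),c_i\rangle .$$
Unmarked integrals are over $[0,\bar t]$, and unmarked sums are over $E'$.

**Lemma 4.** *Condition on a good $R$. Let $A_t\subseteq E'$ and $\kappa_t\ge1$ be deterministic and piecewise constant, with $c(A_t)\le\kappa_tB\mathbf 1$. Then*
$$\mathbb Ef(S)\ \ge\ f(\emptyset)+\sum_i\int\mathbb E[y_i(d_i-\pi_i)]\,dt+\int\frac{\gamma(t)}{\kappa_t}\sum_{i\in A_t}\mathbb E\pi_i\,dt-7\delta\,\mathrm{OPT}.$$

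## 5 PROPORTIONAL BUDGETS

We begin with the case of no budgets. Let $P_i$ be the set of all requests that precede $i$.

**Proposition 1.** *Without budgets, accepting $i$ exactly when $f(i\mid S)>0$ is $(\sqrt2-1)$-competitive. So is accepting $i$ exactly when $f(i\mid P_i)>0$, which queries only the $T+1$ prefixes of the order.*

Lemma 2 charges all requests until time $s$, and only the optimal ones afterwards. This is affordable when the total demand is a bounded multiple of the budget.

**Theorem 1.** *Assume (2), and suppose $c(E)\le(B/\rho)\mathbf 1$ for a known $\rho\in(0,1/2]$. With a suitable schedule, Algorithm 1 is $(\alpha_\rho-\varepsilon)$-competitive, where*
$$\alpha_\rho=\frac{\sqrt{2\rho(1-\rho)}}{1+\sqrt{2\rho(1-\rho)}} .$$

The demand condition holds automatically if $B\ge\rho T$.

## 6 ARBITRARY LARGE BUDGETS

When demand is unrestricted, we cannot afford to charge all requests. We instead analyze a *shadow set* containing $S$. It also receives a sample of the optimal set and requests whose marginal value has become negative. The algorithm never computes this set.

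Take $u=0.587$ in the definition of $\omega$, and put
$$\omega_1=\omega(0.4)=0.61548125,\qquad t_1=\ln\tfrac53,\qquad t_2=t_1+0.4(1-\omega_1),\qquad \bar t=t_2+0.187 .$$
The schedule has three phases. The function $p(t)$ is an upper bound on every exposure.

| Phase | Time | $p(t)$ | $w(t)$ | $\gamma(t)$ | $q_i(t)$ |
|---|---|---|---|---|---|
| I | $[0,t_1]$ | $1-e^{-t}$ | $\omega_1e^{t-t_1}$ | $1$ | $1-x_i(t)$ |
| II | $(t_1,t_2]$ | $0.4$ | $\omega_1$ | $1/\omega_1$ | $1-x_i(t_1)/0.4$ |
| III | $(t_2,\bar t]$ | $0.4+t-t_2$ | $\omega(p(t))$ | $1/w(t)$ | $1$ |

Phase I is an online form of measured continuous greedy. Phase II favors requests with low exposure, which pays for sampling the optimal set into the shadow set. In Phase III, both parts of Lemma 1 apply, and this takes the ratio past $1/e$.

**Theorem 2.** *Assume (2). For every non-negative submodular $f$, Algorithm 1 with this schedule satisfies*
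$$\mathbb Ef(S)\ge(0.3756-\varepsilon)\,\mathrm{OPT}.$$

Taking $m=1$ and $B=k$ gives the following.

**Corollary 1.** *The non-monotone submodular $k$-secretary problem admits competitive ratio $0.3756-O(\sqrt{\log k/k})$. This exceeds $3/8$ for all sufficiently large $k$.*

## 7 CONCLUSION

In random order and with large budgets, irrevocable decisions do not limit non-monotone submodular maximization to $1/e$. The optimal ratio remains to be determined, both with and without budgets. Our proofs use accept-or-reject decisions and do not cover requests with several options.

## A PROOF OF LEMMA 2

*Proof.* Let $G(t)=\mathbb Ef(X_t)$, $a=\sum_{i\in O}h_i$ and $b=\sum_{i\notin O}h_i$, so that $G'=a+b$. For every set $X$, submodularity gives
$$f(X\cup O)\le f(X)+\sum_{i\in O\setminus X}f(i\mid X),$$
$$f(X\cap O)\le f(X)-\sum_{i\in X\setminus O}f(i\mid X\setminus\{i\}).$$
Taking expectations with $X=X_t$ and applying Lemma 1,
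$$(1-t)f(O)\le G+(1-t)a,\qquad tf(O)\le G-tb .$$
Multiply these by $\omega/(1-t)$ and $(1-\omega)/t$ respectively, and add. By (1),
$$f(O)\le\omega'G+\omega a-(1-\omega)b=a-\big((1-\omega)G\big)' .$$
Integrating over $[s,u]$ gives $(u-s)f(O)\le G(s)+\int_s^ua$. Finally, $G(s)=f(\emptyset)+\int_0^s(a+b)$. ∎

## B PROOF OF LEMMA 3

*Proof.* **Step 1: $Z$ estimates the optimum, apart from a few requests.**

Let $H$ consist of the $h=\lceil\delta^{-1}\ln(1/\delta)\rceil$ requests with the largest singleton values, or of all requests if $T\le h$. Let $M$ be the largest singleton value outside $H$, or $0$ if there is none. Let $\mathrm{OPT}'$ be the optimum over $E\setminus H$. Each request lies in $R$ independently with probability $\delta$, so $Z\ge M$ with probability at least $1-\delta$.

Let $Q$ maximize $f$ among subsets of $E\setminus H$ satisfying $\sum\|c_i\|_\infty\le B$. A feasible set satisfies $\sum\|c_i\|_\infty\le mB$, so it splits into at most $3m$ sets obeying this knapsack. By subadditivity, $\mathrm{OPT}'\le3mf(Q)$.

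Order $Q$, and let $b_i$ be the marginal value of $i$ given its predecessors. Maximality and submodularity give $0\le b_i\le M$. Put $b=\sum_{i\in Q}b_i=f(Q)-f(\emptyset)$.

- If $b\le4M/\delta^2$, then $Z\ge M$ implies $f(Q)\le(1+4/\delta^2)Z$.
- Otherwise, note that $\sum_{i\in Q\cap R}b_i$ has mean $\delta b$ and variance at most $\delta Mb$. By Chebyshev's inequality, it is at least $\delta b/2$ with probability at least $1-\delta$. In that event $f(Q\cap R)\ge f(\emptyset)+\delta b/2\ge\delta f(Q)/2$, so $f(Q)=O(Z/\delta)$.

Thus, with probability at least $1-2\delta$, we have $\mathrm{OPT}'\le K_0Z$ for a fixed $K_0=O(m/\delta^2)$. Assume this event from now on.

**Step 2: Prices are bounded.**

Put $\Phi=\|\lambda\|_1/\delta$. Then $\Phi(0)=\delta Z$, and $\Phi$ does not increase between acceptances. Accepting $i$ raises $\Phi$ by $\langle\lambda,c_i\rangle$. This increase is at most $\delta\Phi$, and by eligibility it is at most $f(i\mid S)$.

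Use the first bound for $i\in H$ and the second for $i\notin H$. By submodularity, the latter increases sum to at most $f(S\setminus H)\le\mathrm{OPT}'$. Since $(1+\delta)^h\le2/\delta$,
$$\Phi\le(1+\delta)^h(\delta+K_0)Z\le KZ,\qquad K=2(1+K_0)/\delta .$$

**Step 3: No budget is exhausted.**

Let $L_j$ be the current consumption of resource $j$, and suppose $Z>0$. Since $1+\delta c\ge(1+\delta)^c$ for $c\in[0,1]$,
$$\delta KZ\ge\lambda_j\ge\frac{\delta^2Z}{m}(1+\delta)^{L_j}e^{-\delta B'} .$$
Using $\ln(1+\delta)\ge\delta/(1+\delta)$ and then (2),
$$L_j\le(1-\delta)B+\frac2\delta\ln\frac{Km}{\delta}\le B-1 .$$
If $Z=0$, then $\mathrm{OPT}'=0$. Only requests in $H$ can be accepted, so $L_j\le h\le B-1$. ∎

## C PROOF OF LEMMA 4

*Proof.* Given $R$, the arrival times $\tau_i$ are independent and uniform. The true run agrees with the run without $i$ until $i$ is accepted. Let $\Pi$ be the sum of the prices $\langle\lambda,c_i\rangle$ faced by the accepted requests. Then
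$$\mathbb Ef(S)=f(\emptyset)+\sum_i\int\mathbb E[y_id_i]\,dt,\qquad \mathbb E\Pi=\sum_i\int\mathbb E[y_i\pi_i]\,dt .\tag{3}$$
Eligibility gives $\Pi\le f(S)\le\mathrm{OPT}$. Adding up the changes in $\Phi$ gives
$$B'\int\gamma\|\lambda\|_1\,dt=\Pi+\Phi(0)-\Phi(\bar t)\le\Pi+\delta Z .\tag{4}$$

Fix $t$ and define
$$Y_j=\frac{1}{(1-t)\kappa_tB}\sum_{i\in A_t}c_{ij}\mathbb 1[\tau_i>t].$$
On the event $\tau_i>t$ we have $\lambda(t)=\lambda^{-i}(t)$, and $\lambda^{-i}$ is independent of $\tau_i$. Therefore
$$\frac1{\kappa_t}\sum_{i\in A_t}\mathbb E\pi_i=B\sum_{j=1}^m\mathbb E[\lambda_jY_j].$$

Because $t\le0.9$ and $\kappa_t\ge1$, we have $Y_j\le10$, and the Chernoff bound gives $\Pr[Y_j>1+\delta]\le e^{-\delta^2B/30}$. By Lemma 3,
$$\frac1{\kappa_t}\sum_{i\in A_t}\mathbb E\pi_i\le(1+\delta)B\,\mathbb E\|\lambda\|_1+10Bm\delta KZe^{-\delta^2B/30}.$$
By (2), the last term is at most $\delta Z$. Multiply by $\gamma$, integrate, and use (4):
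$$\int\frac{\gamma}{\kappa_t}\sum_{i\in A_t}\mathbb E\pi_i\,dt\le\frac{1+\delta}{1-2\delta}(\mathbb E\Pi+\delta Z)+\delta Z\le\mathbb E\Pi+7\delta\,\mathrm{OPT}.$$
The last step uses $(1+\delta)/(1-2\delta)\le1+4\delta$. Combining this with (3) proves the lemma. ∎

## D PROOFS OF PROPOSITION 1 AND THEOREM 1

*Proof of Proposition 1.* When $i$ arrives, the accepted set is contained in $P_i$. Under either rule, the gain at $i$ is therefore at least $f(i\mid P_i)_+$. Generating the order by independent uniform times gives
$$\mathbb Ef(S)\ge f(\emptyset)+\sum_{i\in E}\int_0^1h_i(t)_+\,dt .$$
Apply Lemma 2 to an optimal set with $u=1/\sqrt2$. Then $s=1-1/\sqrt2$ and $u-s=\sqrt2-1$. ∎

For both theorems, fix an optimal set $O^*$ and let $O=O^*\setminus R$. It suffices to prove that, for every good $R$,
$$\mathbb E[f(S)\mid R]\ge\alpha f(O)-7\delta\,\mathrm{OPT},\tag{5}$$
where $\alpha\le1$ is the claimed constant. Indeed, Lemma 1(b) gives $\mathbb Ef(O)\ge(1-\delta)\mathrm{OPT}$, and samples that are not good contribute at most $2\delta\,\mathrm{OPT}$ to this expectation. Hence (5) implies $\mathbb Ef(S)\ge(\alpha-10\delta)\mathrm{OPT}$.

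*Proof of Theorem 1.* Put $\alpha=\alpha_\rho$, $s=\rho(1-\alpha)$ and $u=s+\alpha$. The identity $\alpha^2=2\rho(1-\rho)(1-\alpha)^2$ gives $(1-s)^2+u^2=1$. Also $u=1-(1-\rho)(1-\alpha)\le1/\sqrt2$.

Use $\bar t=u$, $w=1$ and $q_i=1$. Set $\gamma=1/\rho$ on $[0,s]$ and $\gamma=1$ on $(s,u]$, so that $\int\gamma=1$.

Apply Lemma 4 with $\kappa_t=\gamma(t)$, taking $A_t=E'$ on $[0,s]$ and $A_t=O$ afterwards. Here $y_i(d_i-\pi_i)=(d_i-\pi_i)_+$, so
$$\mathbb Ef(S)\ge f(\emptyset)+\int\sum_{i\in A_t}\mathbb Ed_i\,dt-7\delta\,\mathrm{OPT}.$$
The set $S_t^{-i}$ contains only requests that have arrived by time $t$. Thus $\mathbb Ed_i(t)\ge h_i(t)$, with $h_i$ defined on the ground set $E'$. Lemma 2 now gives (5). ∎

## E PROOF OF THEOREM 2

*Proof.* Condition on a good $R$, and let $O=O^*\setminus R$. We prove (5) in six steps.

**Step 1: The schedule is valid.**

In Phase I, $x_i'\le1-x_i$, so $x_i\le1-e^{-t}$. Phase II adds at most $(1-\omega_1)(0.4-x_i(t_1))$ to the exposure. In Phase III, $x_i'\le1$. Hence $x_i\le p$ and $q_i\in[0,1]$ throughout. The weight $w$ is continuous and non-decreasing, with $w(\bar t)=1$ and $\bar t<0.86$.

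It remains to check the spending. With $\eta=\sqrt{1-u^2}$, the substitution $v=1-p$ gives
$$\int_{0.4}^{0.587}\frac{dp}{\omega(p)}=\left[2v-\ln(\eta^2-v^2)-\eta\ln\frac{\eta+v}{\eta-v}\right]_{0.413}^{0.6}<0.2380 .$$
Also $t_1<0.5109$ and $0.4(1-\omega_1)/\omega_1<0.2500$. Therefore $\int\gamma<0.9989$.

**Step 2: We replace arrival times by thresholds.**

Give each $i\in E'$ an independent uniform threshold $\xi_i\in[0,1]$, and accept $i$ when $x_i(t)$ first reaches $\xi_i$. We claim that the history of acceptances has the same law as in Algorithm 1.

A history $(i_1,\sigma_1),\dots,(i_\ell,\sigma_\ell)$ determines $y_i$ and $x_i$ for each request until its acceptance. In Algorithm 1, this history occurs exactly when each $i_a$ arrives at $\sigma_a$ and passes its coin flip, and every other request is rejected when tested against the history. Its density is therefore
$$\prod_{a=1}^{\ell}y_{i_a}(\sigma_a)\prod_{i\notin\{i_1,\dots,i_\ell\}}\big(1-x_i(\bar t)\big).$$

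With thresholds, the history occurs exactly when $\xi_{i_a}=x_{i_a}(\sigma_a)$ for each $a$, and $\xi_i>x_i(\bar t)$ for all other $i$. Given the earlier events, $x_{i_a}(\sigma_a)$ has derivative $y_{i_a}(\sigma_a)$ in $\sigma_a$. Successive changes of variables give the same density. We use thresholds from now on.

**Step 3: We construct the shadow set.**

Let $W_0=\emptyset$. Request $i$ enters $W$ when a *shadow exposure* $z_i(t)$ first reaches the same threshold $\xi_i$. Set $z_i(0)=0$, with the following rates.

| Phase | $z_i'$ for $i\in O$ | $z_i'$ for $i\notin O$ |
|---|---|---|
| I | $y_i$ | $y_i$ |
| II | $q_i/(1-\omega_1)$ | $y_i$ |
| III | $1$ | $1$ if $f(i\mid W)<0$, otherwise $y_i$ |

Then $x_i\le z_i\le p$, so $S_t\subseteq W_t\subseteq\{i:\xi_i\le p(t)\}$. For $i\in O$, Phase II adds exactly $0.4-x_i(t_1)$ to $z_i$. Consequently, throughout Phase III,
$$W_t\cap O=O_t:=\{i\in O:\xi_i\le p(t)\}.\tag{6}$$
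In particular, deleting a request outside $O$ does not change this set.

Let $W^{-i}$ be the shadow set of the run without $i$. Evaluate $z_i$ along that run, and put $g_i(t)=f(i\mid W_t^{-i})$. Submodularity gives $g_i\le d_i$.

The run without $i$ is independent of $\xi_i$, and it agrees with the true run until $i$ enters $W$. Conditional on it, the entry time of $i$ has density $z_i'$. Thus $G(t)=\mathbb Ef(W_t)$ satisfies
$$G(t)=f(\emptyset)+\sum_i\int_0^t\mathbb E[z_i'g_i]\,d\sigma .\tag{7}$$

**Step 4: We compare the shadow set with $O$.**

By submodularity, $f(W_t\cup O)\le f(W_t)+\sum_{i\in O\setminus W_t}f(i\mid W_t)$. Lemma 1(a) then gives, at all times,
$$(1-p)f(O)\le G+\sum_{i\in O}\mathbb E[(1-z_i)g_i].\tag{8}$$

Now let $t$ lie in Phase III. Add the elements of $W_t\setminus O$ to $O_t$ in order of their entry times $\sigma_i$:
$$f(W_t)-f(O_t)=\sum_{i\in W_t\setminus O}f(i\mid O_t\cup W_{\sigma_i-}).$$
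The two runs agree before $\sigma_i$, so $W_{\sigma_i-}\subseteq W_t^{-i}$. By (6), $O_t\subseteq W_t^{-i}$ as well. Each summand is therefore at least $g_i(t)$. Taking expectations and applying Lemma 1(b),
$$pf(O)\le G-\sum_{i\notin O}\mathbb E[z_ig_i]\le G+p\sum_{i\notin O}\mathbb E(g_i)_- .\tag{9}$$

**Step 5: We combine the two comparisons.**

Choose multipliers
$$(\nu_1,\nu_2)=\begin{cases}(w,\,0)&\text{in Phase I},\\ (0,\,0)&\text{in Phase II},\\ \big(\frac{w}{1-p},\,\frac{1-w}{p}\big)&\text{in Phase III}.\end{cases}$$
In every phase $\nu_1+\nu_2=w'$; in Phase III this is (1). Moreover,
$$\alpha:=\int\big(\nu_1(1-p)+\nu_2p\big)dt=0.6\,\omega_1\ln\tfrac53+0.187>0.3756 .$$
Since $w(\bar t)=1$, integration by parts gives
$$\int w'G\,dt=(1-w(0))f(\emptyset)+\int(1-w)G'\,dt .$$
Multiply (8) by $\nu_1$ and (9) by $\nu_2$, add, and integrate. Using (7),
$$\alpha f(O)\le f(\emptyset)+\sum_{i\notin O}\int\mathbb E\big[(1-w)z_i'g_i+\nu_2p\,(g_i)_-\big]dt+\sum_{i\in O}\int\mathbb E[D_ig_i]\,dt,\tag{10}$$
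where $D_i=(1-w)z_i'+\nu_1(1-z_i)\ge0$.

**Step 6: We bound each request's term.**

First let $i\notin O$. We claim that
$$(1-w)z_i'g_i+\nu_2p\,(g_i)_-\le(1-w)y_id_i\le y_i(d_i-\pi_i).\tag{11}$$
If $g_i<0$ in Phase III, the left side is zero, because $z_i'=1$ and $\nu_2p=1-w$. The first inequality then holds since $y_id_i\ge0$. In every other case the left side equals $(1-w)y_ig_i$, and $g_i\le d_i$. The second inequality holds because $y_i>0$ implies $wd_i>\pi_i$.

Next let $i\in O$. We claim that
$$D_ig_i\le y_i(d_i-\pi_i)+\gamma\pi_i .\tag{12}$$

- If $i$ is eligible, the definitions give $D_i=y_i$ in each phase. Then (12) follows from $g_i\le d_i$ and $\gamma\ge1\ge y_i$.
- If $i$ is not eligible, then $y_i=0$ and $g_i\le d_i\le\pi_i/w$. In Phase I, $D_i=w(1-x_i)\le w\gamma$. In Phases II and III, $D_i\le1=w\gamma$. Hence $D_ig_i\le\gamma\pi_i$.

Substituting (11) and (12) into (10) yields
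$$\alpha f(O)\le f(\emptyset)+\sum_i\int\mathbb E[y_i(d_i-\pi_i)]\,dt+\int\gamma\sum_{i\in O}\mathbb E\pi_i\,dt .$$
The right side depends only on the laws of the acceptance histories, which Step 2 preserves. By Lemma 4 with $A_t=O$ and $\kappa_t=1$, it is at most $\mathbb Ef(S)+7\delta\,\mathrm{OPT}$. This proves (5), and hence the theorem. ∎
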